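# Power of tests for equal correlation matrices: elementary proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the power bounds of Caballe, Bochkina, Mayer and Papastathopoulos for three tests of equality of correlation matrices, in the Gaussian model used by those authors. For the average of squares, and for the sum of exceedances with weight one, the bounds follow from a known inequality for convex functions, which we prove by integration by parts in one variable. These two bounds then hold in every dimension, under any dependence and without an error term. The bounds for the maximum need no extreme value theory. The printed theorem on exceedances has a sign error, and for weight zero it is false even after this is corrected. We give counterexamples and recover the weight zero bound under a precise form of the normal approximation assumed in the original proof.

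**keywords** correlation matrix, hypothesis testing, power, convex function, quantile coupling, Stein's equation

## 1 Introduction

Gene expression studies often measure many genes in two tissues of the same patient. A change in the way the genes interact may appear as a difference between the two correlation matrices, which leads to the problem

$$H_0:R_1=R_2\qquad\text{vs}\qquad H_1:R_1\ne R_2 .$$

High-dimensional tests for this problem, and for its covariance analogue, mostly use a sum of squared differences (Schott, 2007; Li and Chen, 2012) or the largest difference (Cai et al., 2013). Caballe et al. (2018), hereafter CBMP, adapt both statistics to paired samples and add a sum of exceedances. Their main theoretical results, Theorems 1–3, bound the power of these tests from below. The derivations replace the laws of the two sums by normal laws, and the law of the maximum by a Gumbel law. The normal approximations are assumed rather than proved. A central limit theorem would not fully justify them, since the bounds assert a relative error for probabilities that may tend to zero.

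Our starting point is that the average of squares and the sum of exceedances with weight $w=1$ are convex functions of a Gaussian vector. Lower tails of such functions have been studied in two ways. One uses Ehrhard-type inequalities: see Paouris and Valettas (2018), Fernández-Unzueta et al. (2025), and Huang et al. (2026), who find the optimal bound. The other uses the stochastic control formula of Boué and Dupuis (1998): see Chen (2023), to whom Lemma 1 below is due.

We prove that lemma without either tool. We use the coordinatewise quantile coupling of Knothe (1957), as Talagrand (1996) did, and keep the logarithmic remainder, as in Bobkov et al. (2014). Combining a coupling with the tangent inequality for a convex function is also a known device (Marton, 1996; Samson, 2000). The step we have not seen elsewhere is to match the remainder with the solution of the equation of Stein (1972), which produces exactly the variance.

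In this way we obtain Theorems 1 and 2 of CBMP, and their Theorem 3 for $w=1$ once a sign in its hypothesis is corrected. For $w=0$ we do not prove Theorem 3 as printed, because it is false. In that case we retain a normal approximation hypothesis.

Section 2 fixes the model and the statistics. Section 3 states the power bounds, and Section 4 compares the arguments. The proofs and counterexamples are in the Appendix.

## 2 Hypothesis testing problem

### 2.1 Gaussian model for the Fisher transformed differences

Suppose $p$ variables are observed on $n$ pairs of samples. Let $M$ be the set of the $m=p(p-1)/2$ pairs of variables, and let $g(r)=\frac12\log\{(1+r)/(1-r)\}$. Put

$$\delta_t=|g(r_t^{(2)})-g(r_t^{(1)})|,\qquad \mathcal S_d=\{t\in M:\delta_t\neq0\},\qquad s=|\mathcal S_d| .$$

CBMP (Sections 2.2, 3.2 and 7.5) compute power by treating the standardized differences $\hat d=(\hat d_t)$ of the transformed sample correlations as Gaussian:

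$$\hat d\sim N_m(d,V),\qquad V_{tt}=1,\qquad |d_t|=\sqrt{n-3}\,\delta_t. \tag{1}$$

All our statements refer to this model. We express them through $d$, so they also apply to other scalings of $\delta_t$. The matrix $V$ may be singular and may differ between $H_0$ and $H_1$.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. We fix $0<\alpha<1/2$ and set $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 2.2 Test statistics

For $u\geq0$ and $w\in\{0,1\}$, let $h_w(x)=(|x|-uw)^2I(|x|>u)$. The statistics are

$$T_S=\frac1m\sum_{t\in M}\hat d_t^2,\qquad T_M=\max_{t\in M}|\hat d_t|,\qquad T_E=\sum_{t\in M}h_w(\hat d_t).$$

## 3 Critical values and power

### 3.1 Average of squares test

The following inequality takes the place of the normal approximation.

**Lemma 1** (*Lower tail of a convex statistic; Chen, 2023*). Let $X$ be a Gaussian vector in $\mathbb R^m$, and let $F:\mathbb R^m\to[0,\infty)$ be convex with Lipschitz gradient. If $\sigma^2=\operatorname{var}F(X)>0$, then

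$$\Pr\{F(X)\le \mathbf EF(X)-b\sigma\}\le e^{-b^2/2}\qquad\text{for all }b\ge0 .$$

A complete proof is given in Section 5.1.

Let $\bar\gamma_2$ and $\bar\gamma_2'$ be the averages of $\operatorname{cov}(\hat d_t^2,\hat d_h^2)$ over $t\ne h$, under $H_0$ and $H_1$ respectively. The critical value is

$$t_{S,\alpha}=1+z_\alpha\sqrt{\{2+(m-1)\bar\gamma_2\}/m}.$$

**Theorem 1** (*Power bound for the average of squares*). If $\|d\|^2>z_\alpha\sqrt{m\{2+(m-1)\bar\gamma_2\}}$, then, for every $m$ and $V$,

$$\Pr(T_S\ge t_{S,\alpha}\mid H_1)\ge1-e^{-A^2/2},\qquad
A=\frac{\|d\|^2/m-z_\alpha\sqrt{\{2+(m-1)\bar\gamma_2\}/m}}{\sqrt{\{2+4s\|d\|^2/m+(m-1)\bar\gamma_2'\}/m}} .$$

The bound remains true with the factor $s$ replaced by $1$.

Since $\|d\|^2=(n-3)\sum_t\delta_t^2$, this is Theorem 1 of CBMP without its factor $1+o(1)$.

### 3.2 Extreme value test

Put $a=\sqrt{2\log(2m)}$ and $c=\log(-\log\alpha)$. Let $t_{M,\alpha}$ be an asymptotic null quantile of $T_M$, so that $\Pr(T_M\ge t_{M,\alpha}\mid H_0)$ has a positive limit as $m\to\infty$.

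**Theorem 2** (*Power bounds for the maximum*). Let $D=\max_{t\in\mathcal S_d}|d_t|$ and $\Delta=\min_{t\in\mathcal S_d}|d_t|$.

(i) If $D>a-c/a$, then for all large $m$,

$$\Pr(T_M\ge t_{M,\alpha}\mid H_1)\ge1-e^{-(D-a)^2/2}.$$

(ii) Suppose that $\Delta>a-c/a$ and $s\to\infty$, and that $|V_{th}|\le\rho$ for distinct $t,h\in\mathcal S_d$, where $\rho<1$ is fixed. Then the power tends to $1$, and for all large $m$,

$$\Pr(T_M\ge t_{M,\alpha}\mid H_1)\ge1-\exp\left\{-e^{-\sqrt{2\log(2s)}\,(\Delta-a)}\right\}.$$

These are the two bounds in Theorem 2 of CBMP. The condition on $\rho$ is the one stated in their Section 7.5.2, and their sparsity condition on $V$ is not needed. The proof applies to any critical value that is at most $a$. When $\alpha\le1/e$, this includes their explicit approximation $a-c/a$ to the quantile.

### 3.3 Sum of exceedances test

Let $\sigma^2(m,w)$ and $\sigma_{H_1}^2(m,w)$ be the variances of $T_E$ under $H_0$ and $H_1$. In the notation of CBMP, the mean of $h_w(\hat d_t)$ is $\eta_0\mu_w$ if $d_t=0$, and $\eta_t\mu_{t_w}$ otherwise. Each product is an exceedance probability times a conditional mean. Define

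$$t_{E,\alpha}=m\eta_0\mu_w+z_\alpha\sigma(m,w),\qquad
B=\frac{\sum_{t\in\mathcal S_d}\eta_t\mu_{t_w}-s\eta_0\mu_w-z_\alpha\sigma(m,w)}{\sigma_{H_1}(m,w)} .$$

Let $\kappa$ be the supremum distance between $\Phi$ and the distribution function of $(T_E-\mathbf ET_E)/\sigma_{H_1}(m,w)$ under $H_1$.

**Theorem 3** (*Power bounds for the sum of exceedances*). Assume that

$$\sum_{t\in\mathcal S_d}\eta_t\mu_{t_w}>s\eta_0\mu_w+z_\alpha\sigma(m,w). \tag{2}$$

(i) If $w=1$, then for every $m$, $u$ and $V$,

$$\Pr(T_E\ge t_{E,\alpha}\mid H_1)\ge1-e^{-B^2/2}. \tag{3}$$

(ii) If $w=0$, the power is at least $1-\frac12e^{-B^2/2}-\kappa$. Thus (3) holds whenever $\kappa\le\frac12e^{-B^2/2}$. In particular, it holds for all large $m$ if $T_E$ is asymptotically normal and $B$ is bounded.

The derivation in CBMP neglects $\kappa$ altogether. Conditions for asymptotic normality of statistics of this form are given by Zhong et al. (2013). The next statement explains our two departures from the printed theorem.

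**Proposition 1** (*Counterexamples*). Consider the claim that the power is at least $1-e^{-B^2/2}(1+o(1))$ as $m\eta_0\to\infty$.

(i) The claim fails for both weights if (2) has $-z_\alpha$ in place of $+z_\alpha$, as printed in CBMP.

(ii) For $w=0$ it fails under (2), even with $V=I$ and $T_E$ asymptotically normal. For other choices of $V$ it fails with $B$ bounded.

## 4 Discussion

The original arguments rest on normal approximations for two statistics and Gumbel approximations under both hypotheses. Here Theorem 1 and Theorem 3(i) are substitutions into one lemma, whose proof consists of a change of variables, integration by parts and completing squares. Theorem 2 uses a union bound and Slepian's inequality. No limit law enters these proofs, and no truncated moment has to be evaluated. The bounds therefore also cover dense dependence, where the limit laws can fail.

Like CBMP, we do not estimate the error made in passing from sample correlations to model (1). We also take their critical values as given and make no claim about the size of the tests. The counterexample for $w=0$ uses a large fixed threshold, and we do not know whether (3) holds without further assumptions for small positive thresholds.

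## 5 Appendix

### 5.1 Lower tail of a convex statistic

#### 5.1.1 One variable

In this subsection $Z\sim N(0,1)$, and functions written without an argument are evaluated at $Z$. We use the identity $\mathbf Eh'=\mathbf E[Zh]$. By the Fubini–Tonelli theorem it holds for $h\in C^1$ whenever $h'$ is integrable or bounded below.

Let $f$ be convex with Lipschitz derivative. Let $\xi\in C^1$ satisfy $\xi'>-1$ and $\mathbf E\xi^2<\infty$, so that $\mathbf E\xi'=\mathbf E[Z\xi]$ is finite. We claim that

$$\mathbf E\left[\log(1+\xi')-Z\xi-\tfrac12\xi^2-f'\xi\right]\le\tfrac12\operatorname{var}f. \tag{4}$$

Take the usual semigroup solution of Stein's equation,

$$\theta(x)=\int_0^1\mathbf Ef'(U_r)\,dr,\qquad U_r=rx+\sqrt{1-r^2}\,Z .$$

Since $f''$ exists almost everywhere and is bounded and nonnegative, $\theta'(x)=\int_0^1r\,\mathbf Ef''(U_r)\,dr$ is bounded and nonnegative. Integration by parts gives $\frac{d}{dr}\mathbf Ef(U_r)=x\mathbf Ef'(U_r)-r\mathbf Ef''(U_r)$. Integrating over $0<r<1$, we obtain

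$$f(x)-\mathbf Ef=x\theta(x)-\theta'(x).$$

Hence $\theta\in C^2$ and $f'=\theta+Z\theta'-\theta''$, so $\theta''$ grows at most linearly. Integration by parts with $h=\theta'\xi$ now yields

$$\mathbf E[f'\xi]=\mathbf E[\theta\xi+\theta'\xi']. \tag{5}$$

Taking $\xi=\theta$ in (5), and then integrating by parts with $h=f\theta$, gives

$$\mathbf E[\theta^2+\theta'^2]=\mathbf E[f'\theta]=\mathbf E[f\cdot(Z\theta-\theta')]=\operatorname{var}f. \tag{6}$$

By (5), the left side of (4) equals

$$\mathbf E\left[-\tfrac12\xi^2-\theta\xi\right]+\mathbf E\left[\log(1+\xi')-\xi'-\theta'\xi'\right].$$

The first integrand is at most $\theta^2/2$. Where $\xi'\ge0$, the second is nonpositive because $\theta'\ge0$. Where $\xi'<0$, it is at most $-\xi'^2/2-\theta'\xi'\le\theta'^2/2$. So (6) proves (4).

#### 5.1.2 Proof of Lemma 1

Composing $F$ with an affine map, we may assume that $X=Z=(Z_1,\dots,Z_m)$ is standard normal. It suffices to prove

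$$L:=\log\mathbf Ee^{-F(Z)}\le-\mathbf EF(Z)+\tfrac12\operatorname{var}F(Z). \tag{7}$$

Indeed, (7) for $bF/\sigma$ and Markov's inequality bound the probability in the lemma by $e^{-b^2}e^{b^2/2}$.

Consider the probability density $q(y)=e^{-F(y)-L}\prod_k\varphi(y_k)$. Its successive conditional densities $q_k$ are positive and continuous, because $e^{-F}$ is positive, bounded and continuous. Define $Y_1,\dots,Y_m$ in turn by

$$\int_{-\infty}^{Y_k}q_k(y\mid Y_1,\dots,Y_{k-1})\,dy=\Phi(Z_k).$$

Then $Y$ has density $q$, and so has finite second moments. The displacement $\xi_k=Y_k-Z_k$ depends only on $Z_1,\dots,Z_k$ and is $C^1$ in $Z_k$. With a prime denoting the derivative in $Z_k$,

$$q_k(Y_k\mid Y_1,\dots,Y_{k-1})(1+\xi_k')=\varphi(Z_k).$$

In particular $\xi_k'>-1$. Multiply these identities and take logarithms to get

$$L+F(Y)=\sum_k\left\{\log(1+\xi_k')-Z_k\xi_k-\tfrac12\xi_k^2\right\}.$$

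Convexity gives $F(Y)\ge F(Z)+\sum_k\partial_kF(Z)\,\xi_k$, and therefore

$$L+F(Z)\le\sum_k\left\{\log(1+\xi_k')-Z_k\xi_k-\tfrac12\xi_k^2-\partial_kF(Z)\,\xi_k\right\}.$$

We may take expectations term by term. The logarithm is at most $\xi_k'$, which has finite mean $\mathbf E[Z_k\xi_k]$, and the other terms are integrable.

Let $f_k=\mathbf E[F(Z)\mid Z_1,\dots,Z_k]$, with $f_0=\mathbf EF(Z)$. As a function of $Z_k$, $f_k$ is convex with Lipschitz derivative $f_k'=\mathbf E[\partial_kF(Z)\mid Z_1,\dots,Z_k]$. Thus $\mathbf E[\partial_kF(Z)\,\xi_k]=\mathbf E[f_k'\xi_k]$. Applying (4) conditionally on $Z_1,\dots,Z_{k-1}$, we find

$$L+\mathbf EF(Z)\le\tfrac12\sum_k\mathbf E(f_k-f_{k-1})^2=\tfrac12\operatorname{var}F(Z).$$

This is (7). ∎

### 5.2 Power bounds

Moments and probabilities are taken under $H_1$ unless otherwise indicated.

#### 5.2.1 Proof of Theorem 1

Since $\mathbf E\hat d_t^2=1+d_t^2$ and $\operatorname{var}(\hat d_t^2)=2+4d_t^2$,

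$$\mathbf ET_S=1+\|d\|^2/m,\qquad \operatorname{var}T_S=\{2+4\|d\|^2/m+(m-1)\bar\gamma_2'\}/m .$$

So $b=(\mathbf ET_S-t_{S,\alpha})/\sqrt{\operatorname{var}T_S}$ is $A$ with $s$ replaced by $1$. The hypothesis gives $s\ge1$ and $b\ge A>0$. Apply Lemma 1 to $F(x)=\|x\|^2/m$. ∎

**Remark.** For Theorem 1 alone, Section 5.1 can be replaced by a classical calculation (see Laurent and Massart, 2000; Bechar, 2009). Diagonalizing $V$ writes $mT_S$ as a sum of independent terms $Q=(\sqrt\lambda Z+\nu)^2$ with $Z\sim N(0,1)$. For $\tau\ge0$,

$$\log\mathbf Ee^{-\tau Q}=-\tfrac12\log(1+2\tau\lambda)-\frac{\tau\nu^2}{1+2\tau\lambda}\le-\tau(\lambda+\nu^2)+\tau^2(\lambda^2+2\lambda\nu^2).$$

The right side is $-\tau\mathbf EQ+\tau^2\operatorname{var}(Q)/2$. Summing gives (7) for every positive multiple of $T_S$.

#### 5.2.2 Proof of Theorem 2

The union bound gives $\Pr(T_M\ge a\mid H_0)\le2m\varphi(a)/a=1/(a\sqrt{2\pi})\to0$. For large $m$ we therefore have $t_{M,\alpha}\le a$, and also $|c|/a\le1/2$.

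For $t\in\mathcal S_d$, the variable $W_t=\operatorname{sign}(d_t)(\hat d_t-d_t)$ is standard normal. If the test does not reject, then $W_t<a-|d_t|$ for all $t\in\mathcal S_d$.

(i) Using one index with $|d_t|=D$, the probability of not rejecting is at most $\Phi(-x)$, where $x=D-a>-1/2$. For $x\ge0$ we have $\Phi(-x)\le\frac12e^{-x^2/2}$. For $-1/2<x<0$ we have $\Phi(-x)<0.7<e^{-1/8}<e^{-x^2/2}$.

(ii) The inequality of Slepian (1962) states that, for a centred Gaussian vector with fixed variances, $\Pr(\max_tW_t\le x)$ does not decrease when the covariances are increased. Raise all the covariances to $\rho$. With independent standard normal $Z_0,\dots,Z_s$, the probability of not rejecting is then at most

$$\Pr\Big(\max_{t\in\mathcal S_d}W_t\le\tfrac12\Big)\le\Pr\Big(\sqrt\rho\,Z_0+\sqrt{1-\rho}\max_{1\le j\le s}Z_j\le\tfrac12\Big)\longrightarrow0 .$$

On the other hand, $\sqrt{2\log(2s)}\,(a-\Delta)\le|c|$ because $s\le m$. The stated lower bound is thus at most the constant $1-\exp(-e^{|c|})<1$, and the power eventually exceeds it. ∎

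#### 5.2.3 Proof of Theorem 3

By linearity, $\mathbf ET_E=(m-s)\eta_0\mu_w+\sum_{t\in\mathcal S_d}\eta_t\mu_{t_w}$. Hence

$$t_{E,\alpha}=\mathbf ET_E-B\,\sigma_{H_1}(m,w),$$

and (2) says that $B>0$.

The function $h_1(x)=\max(|x|-u,0)^2$ is convex with Lipschitz derivative, so Lemma 1 with $F(x)=\sum_th_1(x_t)$ gives (i). For (ii), the definition of $\kappa$ gives $\Pr(T_E<t_{E,\alpha})\le\Phi(-B)+\kappa\le\frac12e^{-B^2/2}+\kappa$. ∎

### 5.3 Counterexamples

We prove Proposition 1. In each example $V$ is the same under both hypotheses, and $u$ is fixed while $m\to\infty$, so that $m\eta_0\to\infty$.

(i) Take $V=I$, $d=(1,0,\dots,0)$ and $\alpha=0.05$. The printed condition holds for large $m$ because $\sigma(m,w)\to\infty$. By the central limit theorem the power tends to $0.05$. However, $B\to-z_\alpha$, so the claimed bound tends to $1-e^{-z_\alpha^2/2}>0.7$.

(ii) Take $d_t=u+1$ for all $t$. Let the coordinates of $\hat d$ be either independent or all equal, and put $k=m$ or $k=1$ respectively. With $Z\sim N(0,1)$, $G=h_0(u+1+Z)$ and $G_0=h_0(Z)$,

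$$\frac B{\sqrt k}=\frac{\mathbf EG-\mathbf EG_0-z_\alpha\sqrt{\operatorname{var}(G_0)/k}}{\sqrt{\operatorname{var}G}} .$$

As $u\to\infty$, we have $G/u^2\to I(Z>-1)$ and $G_0\to0$ in $L^2$. Hence, uniformly in $k$,

$$B/\sqrt k\to\sqrt{\Phi(1)/\Phi(-1)}>\sqrt5,\qquad \Pr(G=0)\to\Phi(-1)>0.15 .$$

Fix $u$ so large that $B>\sqrt{5k}$ for all $k$ and $\Pr(G=0)>0.15$. Then (2) holds. Since $t_{E,\alpha}>0$ and $e^{-5/2}<0.083$,

$$\Pr(T_E<t_{E,\alpha}\mid H_1)\ge\Pr(T_E=0\mid H_1)>0.15^k>1.8^k\,e^{-B^2/2}.$$

This contradicts the claim in both cases. For $k=m$, $T_E$ is a sum of independent copies of a fixed variable, so it is asymptotically normal under both hypotheses. For $k=1$, $B$ does not depend on $m$. ∎
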